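\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathbb H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\fd}{\mathfrak d}
\newcommand{\dens}{\mathfrak p}
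\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\spro}[1]{\langle #1\rangle}

\title{Tameness of the risk and convergence of gradient flows in the training of artificial neural networks with ReLU activation for almost all smooth data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
General convergence proofs for gradient flows (GFs) in the training of artificial neural networks (ANNs) with rectified linear unit (ReLU) activation rest on a {\L}ojasiewicz inequality for the risk function, or on its definability in an o-minimal structure. For the true risk these properties have so far been derived from the assumption that the data are piecewise polynomial or subanalytic, and they can fail for smooth data. We show that such failure is exceptional. Our first main result concerns ANNs of any depth, width, and input dimension. For almost all smooth target functions and input densities, the risk function is definable in an o-minimal structure and satisfies a {\L}ojasiewicz inequality whose exponent does not depend on the target function or the smooth density. Every non-divergent GF trajectory therefore converges to a critical point at a polynomial rate. Our second main result removes the non-divergence hypothesis for ANNs with one hidden layer: for almost all smooth data, the realization functions converge in $L^2$ along every GF trajectory. Here ``almost all'' means that the conclusions hold with probability one after an arbitrarily small random analytic perturbation of arbitrary smooth data. A piecewise polynomial density need not be perturbed.
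\end{abstract}

\tableofcontents

\section{Introduction}

Whether gradient based training of artificial neural networks (ANNs) with rectified linear unit (ReLU) activation converges is a basic question, even for its time-continuous model, the gradient flow (GF). The risk function is neither convex nor differentiable, and its critical points are degenerate and not isolated. The general tools for such functions are {\L}ojasiewicz inequalities \cite{Loj} and \emph{tameness}, that is, definability in an o-minimal structure. Tameness is the hypothesis behind the Kurdyka--{\L}ojasiewicz inequality \cite{BDLS,Kur}, behind convergence theorems for descent methods \cite{ABS} and stochastic subgradient methods \cite{DDKL}, and behind recent results on directional convergence \cite{DJK} and non-oscillation \cite{NO} of GF trajectories.

Empirical risks of ReLU ANNs are tame because they are semialgebraic. The true risk is an integral involving the unknown data, and its tameness is a much less obvious matter. Eberle, Jentzen, Riekert \& Weiss \cite{EJRW} proved for one hidden layer that the true risk is semialgebraic if the target function and the input density are piecewise polynomial. They deduced that every non-divergent GF trajectory converges at a polynomial rate. Jentzen \& Riekert \cite{JR} extended this to deep ANNs. Bolte, Le \& Pauwels \cite{BLP} treated subanalytic densities by means of the integration theorem of Cluckers \& Miller \cite{CM}. In all of these works the tameness of the risk is inherited from a rigid structure of the data. For analytic activation functions and compactly supported data no such structure is needed \cite{DK}. For the ReLU activation some restriction is unavoidable: see \cite{IJKR} for a Lipschitz continuous target function with infinitely many realization functions of local minima, and Example~\ref{ex:bad} below for a smooth target function with a non-tame risk.

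The convergence theorem of \cite{EJRW} has a second hypothesis, namely that the trajectory does not diverge to infinity. Examples of divergence for a discontinuous target function are given in \cite{GJL}, and the difficulty of verifying boundedness is discussed in \cite{DJKas}.

In this article we show that almost all smooth data lead to a tame risk, for every architecture. For one hidden layer we also show that the trained function then converges without the second hypothesis.

We first explain the objects in our results. Let $L\ge 2$, let $\ell_0=d,\ell_1,\dots,\ell_{L-1},\ell_L=1$ be the layer widths, and let $\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$. A vector $\theta\in\R^\fd$ lists the coefficients of affine maps $A_k^\theta\colon\R^{\ell_{k-1}}\to\R^{\ell_k}$. Let $Q=[\mathfrak a,\mathfrak b]^d$ with $\mathfrak a<\mathfrak b$. For a target function $f\colon Q\to\R$ and an unnormalized density $\dens\colon Q\to[0,\infty)$, the realization function and the risk are
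\begin{equation}\label{eq:risk}
\cN^\theta=A^\theta_L\circ(\cdot)^+\circ A^\theta_{L-1}\circ\dots\circ(\cdot)^+\circ A^\theta_1,
\qquad
\cL(\theta)=\int_Q(\cN^\theta(x)-f(x))^2\,\dens(x)\dd x .
\end{equation}
We write $\HH=L^2(Q,\dens\dd x)$. Let $\cG\colon\R^\fd\to\R^\fd$ be the generalized gradient obtained by backpropagation, with the derivative of the ReLU at zero set to zero; see \eqref{eq:G}. Let $\cD(\theta)$ be the convex hull of all limits of sequences $\cG(\theta_n)$ with $\theta_n\to\theta$. We call $\theta$ \emph{critical} if $0\in\cD(\theta)$. A \emph{GF trajectory} is a locally absolutely continuous $\Theta\colon[0,\infty)\to\R^\fd$ with $-\Theta_t'\in\cD(\Theta_t)$ for almost all $t$. Such trajectories exist for every initial value. They include all continuous solutions of the equation studied in \cite{EJRW},
\begin{equation}\label{eq:GF}
\Theta_t=\Theta_0-\int_0^t\cG(\Theta_s)\dd s .
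\end{equation}

We call a bounded measurable function $w\colon Q\to\R$ \emph{piecewise polynomial} if finitely many hyperplanes cut the interior of $Q$ into open cells on each of which $w$ is a polynomial. To give a meaning to ``almost all'' we use random translations, as in the theory of prevalence \cite{HSY}. Let $\xi_\gamma,\eta_\gamma$, $\gamma\in\N_0^d$, be independent and uniformly distributed on $[-1,1]$, and set
\begin{equation}\label{eq:XY}
X(x)=\sum_{\gamma\in\N_0^d}\xi_\gamma\frac{x^\gamma}{\gamma!},
\qquad
Y(x)=\sum_{\gamma\in\N_0^d}\eta_\gamma\frac{x^\gamma}{\gamma!}.
\end{equation}
A statement holds almost surely if it holds outside a set of probability zero.

\begin{theorem}\label{thm:main}
Fix the architecture, the cube $Q$, and a piecewise polynomial $w\colon Q\to[0,\infty)$ with $\int_Qw>0$. Then there exists $\alpha\in(\frac12,1)$ with the following property. Let $f_0,h_0\in C^\infty(Q)$ and $\varepsilon>0$ be arbitrary, and let
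\begin{equation}\label{eq:data}
f=f_0+\varepsilon X
\qquad\text{and either}\qquad
\textup{(A)}\ \ \dens=w
\qquad\text{or}\qquad
\textup{(B)}\ \ \dens=w\exp(h_0+\varepsilon Y).
\end{equation}
Then almost surely all of the following hold.
\begin{enumerate}
\item\label{it:tame} The risk function $\cL\colon\R^\fd\to\R$ is definable in an o-minimal structure.
\item\label{it:finite} The set $\{\cN^\theta\colon\theta\text{ is critical}\}\subseteq\HH$ is finite.
\item\label{it:loj} For every $\vartheta\in\R^\fd$ there are $C,\delta>0$ such that
$\abs{\cL(\theta)-\cL(\vartheta)}^\alpha\le C\norm g$
whenever $\norm{\theta-\vartheta}<\delta$ and $g\in\cD(\theta)$.
\item\label{it:conv} Let $\beta=\frac{1-\alpha}{2\alpha-1}$. For every GF trajectory $\Theta$ with $\liminf_{t\to\infty}\norm{\Theta_t}<\infty$ there are a critical point $\vartheta$ and $C>0$ such that for all $t\ge0$
\[
\norm{\Theta_t-\vartheta}\le C(1+t)^{-\beta}
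\qquad\text{and}\qquad
0\le\cL(\Theta_t)-\cL(\vartheta)\le C(1+t)^{-1-2\beta}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} combines Corollary~\ref{cor:tame} and Theorem~\ref{thm:rates} below. For $w=1$, case (A) is the uniform distribution, which is left unperturbed, and case (B) covers almost all smooth positive densities. The exceptional event does not depend on the trajectory, and $\alpha$ does not depend on $f_0$, $h_0$, or $\varepsilon$. The perturbation has no regularizing effect: $X$ is entire, so $f$ is nowhere analytic whenever $f_0$ is.

Our second result concerns the architecture of \cite{EJRW} and includes divergent trajectories. A hidden neuron is called degenerate if its input weights and its bias all vanish. By \cite[Theorem~1.1]{EJRW}, for $L=2$ each initial value admits exactly one solution of \eqref{eq:GF} along which degenerate neurons remain degenerate.

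\begin{theorem}\label{thm:shallow}
In the situation of Theorem~\ref{thm:main} let $L=2$. Then almost surely every continuous solution $\Theta$ of \eqref{eq:GF} has the following properties.
\begin{enumerate}
\item The realization functions $\cN^{\Theta_t}$ converge in $\HH$ as $t\to\infty$.
\item If degenerate neurons remain degenerate along $\Theta$, then either $\Theta_t$ converges, or $\norm{\Theta_t}\to\infty$ and $\Theta_t/\norm{\Theta_t}$ converges.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:shallow} is proved in Subsection~\ref{ss:all}. We do not claim that the limits are minimizers, we do not obtain an explicit value of $\alpha$, and we do not prove an analogue of Theorem~\ref{thm:shallow} for $L\ge3$.

In real geometry, the closest results are those of Grigoriev \cite{Gri} and Le Gal \cite{LG} on o-minimal structures generated by Baire generic smooth functions; see also \cite{RSW}. They do not yield Theorem~\ref{thm:main}, because the risk involves the integrals of the data over moving polytopes. These integrals satisfy many identities and are not generic functions of the vertices. In optimization, genericity usually refers to a linear perturbation of an objective which is already assumed to be tame, as in \cite{BHS}. Here only the data are perturbed, so the symmetries of the ANN and the degeneracies they cause remain.

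The main idea is that \emph{polynomial data determine a resolution of singularities which works for all smooth data}. After this resolution the relevant integrals depend submersively on the data, also at degenerate configurations and at infinity, and Sard's theorem becomes applicable.

The article is structured as follows. Section~\ref{sec:risk} expresses the risk through integrals over simplices. Section~\ref{sec:omin} proves a general o-minimality theorem and applies it to the risk. Section~\ref{sec:rates} contains the {\L}ojasiewicz inequality and the convergence rates. Section~\ref{sec:shallow} treats arbitrary trajectories for one hidden layer.

\section{Properties of the risk function and its generalized gradient}\label{sec:risk}

In Lemma~\ref{lem:rep} in Subsection~\ref{ss:rep} we separate the two ingredients of the risk: a semialgebraic map which does not involve $f_0$, $h_0$, or the perturbation, and a smooth function which is affine in the data. Lemma~\ref{lem:proj} in Subsection~\ref{ss:proj} is a version of the projection formula of Bolte et al.\ \cite{BDLS}. It yields the energy identity by the argument in \cite[Section~5]{DDKL}. Randomness plays no role in this section.

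\subsection{Mathematical description of deep ANNs}

\begin{setting}\label{set:ann}
Let $Q,w,f,\dens,\cN^\theta,\cL,\cD,\HH$ be as in the introduction and in \eqref{eq:data}. Define $\rho$ and the \emph{data vector} $\varphi$ by
\[
\rho=1,\quad \varphi=f\quad\text{in case (A)},
\qquad
\rho=\exp(h_0+\varepsilon Y),\quad\varphi=(f\rho,\rho)\quad\text{in case (B)}.
\]
A \emph{pattern} $s$ assigns a number $s_i\in\{0,1\}$ to each hidden neuron $i$. Replace the activation of each hidden neuron $i$ by multiplication with $s_i$. Let $z_i^s(\theta,x)$ be the resulting preactivation of neuron $i$, and let $z^s_{\mathrm{out}}(\theta,x)$ be the resulting output. These are polynomials which are affine in $x$. We call $s$ \emph{compatible} with $(\theta,x)$ if $(2s_i-1)z_i^s(\theta,x)\ge0$ for all hidden $i$. Let $s(\theta,x)$ be the pattern which marks the neurons with strictly positive preactivation in the ReLU ANN. The generalized gradient is
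\begin{equation}\label{eq:G}
\cG(\theta)=2\int_Q(\cN^\theta(x)-f(x))\,\nabla_\theta z^s_{\mathrm{out}}(\theta,x)\big|_{s=s(\theta,x)}\,\dens(x)\dd x .
\end{equation}
\end{setting}

Induction over the layers shows that $s(\theta,x)$ is compatible with $(\theta,x)$, and that $\cN^\theta(x)=z^s_{\mathrm{out}}(\theta,x)$ for every compatible $s$. For $L=2$, \eqref{eq:G} is the formula in \cite[Proposition~2.2]{EJRW}. The function $\cL$ is locally Lipschitz continuous and $\cG$ is locally bounded. Hence $\cD$ is locally bounded, has a closed graph, and has non-empty compact convex values.

\subsection{Representation of the risk through integrals over simplices}\label{ss:rep}

Let $\Delta=\{\lambda\in[0,\infty)^d\colon\sum_i\lambda_i\le1\}$. For $V=(V_0,\dots,V_d)\in Q^{d+1}$ write $V[\lambda]=V_0+\sum_i\lambda_i(V_i-V_0)$. Given $J\in\N$ and a degree bound, let $\mathcal M$ be the finite-dimensional space of $J$-tuples of polynomials in $\lambda$ obeying this bound. For $\psi\in C^\infty(Q)$, $V=(V^1,\dots,V^J)\in Q^{(d+1)J}$, and $m=(m^1,\dots,m^J)\in\mathcal M$ put
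\begin{equation}\label{eq:I}
(\cI\psi)(V,m)=\sum_{j=1}^J\int_\Delta m^j(\lambda)\,\psi(V^j[\lambda])\dd\lambda .
\end{equation}
This function is smooth in $(V,m)$ and linear in $m$. It is a polynomial if $\psi$ is one.

\begin{lemma}\label{lem:rep}
Assume Setting~\ref{set:ann}. There exist $J$, a degree bound, a semialgebraic map $Z=(V,m_1,m_2)\colon\R^\fd\to Q^{(d+1)J}\times\mathcal M^2$, and a finite partition $\cS$ of $\R^\fd$ into semialgebraic analytic submanifolds, all depending only on the architecture, $Q$, and $w$, such that
\begin{enumerate}
\item $\int_Q(\cN^\theta)^k\psi\,w\dd x=(\cI\psi)(V(\theta),m_k(\theta))$ for all $\theta$, $\psi$, and $k\in\{1,2\}$,
\item $Z$ is bounded on every set on which $\cL$ is bounded, and
\item on each $S\in\cS$ the map $Z$ is analytic, and each affine function $z_i^s(\theta,\cdot)$ is the zero function either for all $\theta\in S$ or for no $\theta\in S$.
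\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta$. Cut $Q$ by the hyperplanes belonging to $w$ and by the zero sets of all non-constant functions $z_i^s(\theta,\cdot)$, and subdivide the resulting polytopes barycentrically. The number of simplices has a bound $J$ independent of $\theta$. Adding degenerate simplices, we obtain $V\in Q^{(d+1)J}$, patterns $s^j$, and cells $O^j$ of $w$ with the following property. The simplices $V^j[\Delta]$ cover $Q$ and have disjoint interiors, and for each interior point $x$ of $V^j[\Delta]$ we have that $x\in O^j$ and that $s^j$ is compatible with $(\theta,x)$.

By the Tarski--Seidenberg theorem this is a semialgebraic condition. Thus $V$ and the finitely many labels $s^j,O^j$ can be chosen semialgebraically in $\theta$; see \cite{BCR,vdD}. Let $w^j$ be the polynomial representing $w$ on $O^j$, and put
\[
m_k^j(\theta)(\lambda)=\abs{\det(V^j_1-V^j_0,\dots,V^j_d-V^j_0)}\;z^{s^j}_{\mathrm{out}}(\theta,V^j[\lambda])^k\;w^j(V^j[\lambda]).
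\]
A change of variables gives (i). It also shows that the $L^1(\Delta)$-norm of $m_k^j(\theta)$ is at most $\int_Q\abs{\cN^\theta}^kw\dd x$. Since $\inf\rho>0$ and $\dim\mathcal M<\infty$, this gives (ii). Semialgebraic stratification \cite{BCR} gives (iii).
\end{proof}

Write $m=(m_1,m_2)$. Expanding the square in \eqref{eq:risk} yields
\begin{equation}\label{eq:rep}
\cL(\theta)=(\mathsf P+\mathsf T\varphi)(Z(\theta))+\int_Qf^2\dens\dd x ,
\end{equation}
where
\begin{equation}\label{eq:PT}
\begin{aligned}
&\text{in case (A):}&\mathsf P&=(\cI1)(V,m_2),&\mathsf T\psi&=-2(\cI\psi)(V,m_1),\\
&\text{in case (B):}&\mathsf P&=0,&\mathsf T(\psi_1,\psi_2)&=(\cI\psi_2)(V,m_2)-2(\cI\psi_1)(V,m_1).
\end{aligned}
\end{equation}
In particular, $\cL|_S$ is smooth for each $S\in\cS$. For $\theta\in S$ we denote its gradient by $\nabla_\cS\cL(\theta)\in T_\theta S$.

\subsection{Tangential gradients and the energy identity}\label{ss:proj}

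\begin{lemma}\label{lem:proj}
Assume Setting~\ref{set:ann}. For $\theta\in S\in\cS$, every element of $\cD(\theta)$ has orthogonal projection $\nabla_\cS\cL(\theta)$ onto $T_\theta S$. Every GF trajectory satisfies for almost all $t$
\begin{equation}\label{eq:energy}
\Theta_t'=-\nabla_\cS\cL(\Theta_t)
\qquad\text{and}\qquad
\tfrac{\mathrm d}{\mathrm dt}\cL(\Theta_t)=-\norm{\Theta_t'}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta(r)$ be a smooth curve in $S$ with $\theta(0)=\theta$ and $\theta'(0)=\tau$. By Lemma~\ref{lem:rep}(iii), almost every $x$ has the property that each $z^s_i(\cdot,x)$ either vanishes on $S$ or is non-zero at $\theta$. For such $x$, a pattern $s$ compatible with $(\theta,x)$ remains compatible with $(\theta(r),x)$ for small $r$. Hence
\[
\tfrac{\mathrm d}{\mathrm dr}\big|_{r=0}\cN^{\theta(r)}(x)=\spro{\nabla_\theta z^s_{\mathrm{out}}(\theta,x),\tau}
\]
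for every such $s$. If $\theta_n\to\theta$ in $\R^\fd$, then $s(\theta_n,x)$ is compatible with $(\theta,x)$ for large $n$, because compatibility is a closed condition and there are finitely many patterns. Dominated convergence gives $\spro{\cG(\theta_n),\tau}\to\spro{\nabla_\cS\cL(\theta),\tau}$. This proves the first claim.

For almost every $t$, both $\Theta$ and $\cL\circ\Theta$ are differentiable at $t$, and $t$ is not isolated in $\Theta^{-1}(S)$, where $S\ni\Theta_t$. Then $\Theta_t'\in T_{\Theta_t}S$ and $(\cL\circ\Theta)'(t)=\spro{\nabla_\cS\cL(\Theta_t),\Theta_t'}$. The first claim now implies \eqref{eq:energy}.
\end{proof}

It follows that
\begin{equation}\label{eq:apriori}
\int_0^\infty\norm{\Theta_t'}^2\dd t\le\cL(\Theta_0)
\qquad\text{and}\qquad
\norm{\Theta_t-\Theta_0}^2\le t\,\cL(\Theta_0).
\end{equation}
The same estimates apply to local solutions of the differential inclusion, which exist by \cite[\S7]{Fil}. Hence GF trajectories exist for all initial values.

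\section{O-minimal structures generated by random smooth data}\label{sec:omin}

The main result of this section is Theorem~\ref{thm:omin} in Subsection~\ref{ss:omin}. It applies to any countable family of continuous linear operators between spaces of smooth functions on boxes which map polynomials to polynomials. Its proof combines a criterion of Wilkie with the bound on connected components in Proposition~\ref{prop:bound}. That bound relies on the parametrization in Proposition~\ref{prop:param}, which in turn uses the factorization in Lemma~\ref{lem:factor}. Resolution of singularities was used by Ancona \& Letendre \cite{AL} in a similar way, to make evaluation at colliding points surjective. The counting argument in Proposition~\ref{prop:bound} uses critical points and Rolle's theorem in the manner of Khovanskii \cite{Kho}.

\subsection{Tools from real geometry}

A structure on the real field consists of Boolean algebras of subsets of the spaces $\R^n$, called definable sets, which contain the semialgebraic sets and are stable under products and coordinate projections. It is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. A function is definable if its graph is; see \cite{vdD}. We use the following consequence of Wilkie's theorem of the complement \cite{Wil}; see also \cite{BS}.

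\begin{theorem}[Wilkie]\label{thm:wilkie}
Let $\mathcal F$ be a family of $C^\infty$-functions $\R^n\to\R$, where $n$ may vary. Assume that for every quantifier-free formula $\Phi(a,x)$ in the language of $(\R,+,\cdot,<,\mathcal F)$ the number of connected components of $\{x\colon\Phi(a,x)\}$ is bounded uniformly in $a$. Then the structure generated by $\mathcal F$ is o-minimal.
\end{theorem}

A \emph{box} is a product of compact intervals of positive length. A function on a compact set is \emph{analytic} if it is analytic on a neighborhood. The \emph{open faces} of $[0,1]^n$ are the products of $n$ sets from $\{0\}$, $(0,1)$, $\{1\}$. We call a function on $[0,1]^n$ \emph{monomial} if it is zero or equals $y^\kappa u(y)$, with $\kappa\in\N_0^n$ and $u$ analytic and nowhere zero. For subanalytic sets we refer to \cite{BM}.

\begin{lemma}[Hironaka]\label{lem:rect}
Let $A$ be a bounded subanalytic subset of a Euclidean space, and let $h_1,\dots,h_q$ be analytic on $\overline A$. Then $A$ is a finite union of sets $\pi((0,1)^n)$, where $n\in\N_0$, $\pi\colon[0,1]^n\to\overline A$ is analytic, and all $h_j\circ\pi$ are monomial. One can arrange that the non-zero $h_j\circ\pi$ are totally ordered by divisibility.
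\end{lemma}

\begin{proof}
Without the functions $h_j$ this follows from the rectilinearization theorem \cite[Theorem~0.2]{BM}. For each map $\pi$ so obtained, use \cite[Corollary~4.9]{BM} to transform the product of the non-zero $h_j\circ\pi$ and of all $y_i$ and $1-y_i$ into normal crossings by a proper surjective analytic map. Cover the preimage of $[0,1]^n$ by finitely many relatively compact coordinate cubes. Split each cube according to the signs $-,0,+$ of its coordinates, and keep the pieces which are mapped into $(0,1)^n$. For the last claim, include the differences $h_i-h_j$ among the functions and use \cite[Lemma~4.7]{BM}.
\end{proof}

\subsection{Random data and admissible operators}

\begin{setting}\label{set:random}
Let $e\in\N$ and $\cE=C^\infty(Q,\R^e)$. Equip $\Omega=[-1,1]^\N$ with the product topology and the product of the uniform distributions. Let $\varphi\colon\Omega\to\cE$ be continuous. Assume that $\varphi(\omega)(x)$ is smooth jointly in $x$ and any finitely many coordinates of $\omega$, that the partial derivatives $\partial_{\omega_j}\varphi\colon\Omega\to\cE$ are continuous, and that for each $\omega$ the vectors $\partial_{\omega_j}\varphi(\omega)$, $j\in\N$, span a dense subspace of $\cE$. We usually write $\varphi$ for $\varphi(\omega)$.
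\end{setting}

The data vector of Setting~\ref{set:ann} satisfies these assumptions. Indeed, up to non-zero constants its partial derivatives are $x^\gamma$ in case (A), and $(\rho x^\gamma,0)$ and $(f\rho x^\gamma,\rho x^\gamma)$ in case (B). Polynomials are dense in $C^\infty(Q)$, and $\rho>0$.

\begin{lemma}\label{lem:sard}
Assume Setting~\ref{set:random}. Let $F$ be a smooth submanifold of a Euclidean space, let $U\colon\cE\to C^\infty(F,\R^s)$ be continuous and linear, and let $b\in C^\infty(F,\R^s)$. Then almost surely the derivative of $U\varphi+b$ is surjective at every zero $z$ of $U\varphi+b$ for which $\cE\ni\psi\mapsto U\psi(z)\in\R^s$ is surjective.
\end{lemma}

\begin{proof}
If $\psi\mapsto U\psi(z)$ is surjective, then by density there is $k$ such that the vectors $(U\partial_{\omega_j}\varphi(\omega))(z)$, $j\le k$, span $\R^s$. Fix $k$, and let $O\subseteq\Omega\times F$ be the open set on which this holds. The set of $(\omega,z)\in O$ for which $z$ is a zero with non-surjective derivative is $\sigma$-compact. Hence its projection $B$ to $\Omega$ is a Borel set. If we fix $(\omega_j)_{j>k}$, then $U\varphi+b$ is a submersion on the corresponding section of $O$. By the parametric transversality theorem \cite[Chapter~3]{Hir}, the corresponding section of $B$ is a null set. Fubini's theorem and a union over $k$ complete the proof.
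\end{proof}

\begin{definition}
An \emph{admissible operator} on a box $K$ is a continuous linear map $T\colon\cE\to C^\infty(K,\R^r)$ for which there is a finitely generated algebra $\mathcal A$ of analytic functions on $K$ with $T\psi\in\mathcal A^r$ for all polynomial $\psi\in\cE$.
\end{definition}

Admissibility is preserved by forming tuples, by differentiating, by multiplying with analytic functions, and by composing with analytic maps between boxes. The operator $\mathsf T$ in \eqref{eq:PT} is admissible on every box in its domain.

\begin{lemma}\label{lem:factor}
Let $T$ be admissible on $K$. Then $K$ is a finite union of images of analytic maps $\pi\colon[0,1]^n\to K$ with the following property. There are $s\in\N_0$, an analytic matrix-valued function $M$, and an admissible operator $U\colon\cE\to C^\infty([0,1]^n,\R^s)$ such that
\begin{equation}\label{eq:factor}
(T\psi)\circ\pi=M\cdot U\psi\qquad\text{for all }\psi\in\cE ,
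\end{equation}
and $\psi\mapsto U\psi(y)$ is surjective for every $y\in[0,1]^n$.
\end{lemma}

\begin{proof}
The algebra $\mathcal A$ is Noetherian. Hence there are polynomial $\psi_1,\dots,\psi_q\in\cE$ such that for every polynomial $\psi$
\begin{equation}\label{eq:module}
T\psi=\textstyle\sum_ja_j\,T\psi_j\qquad\text{with }a_j\in\mathcal A .
\end{equation}
Apply Lemma~\ref{lem:rect} to $K$ and all minors of the matrix with columns $T\psi_1,\dots,T\psi_q$. Fix one of the maps $\pi$. Let $s$ be the largest size of a minor whose composition with $\pi$ is not the zero function. If $s=0$, then $(T\psi)\circ\pi=0$ for all $\psi$ by \eqref{eq:module} and density, and we are done.

Otherwise one of the composed minors of size $s$, say $\delta$, divides all the others of that size. After renumbering, it is formed from the first $s$ rows and columns. Let $M=(T\psi_1,\dots,T\psi_s)\circ\pi$, and let $M_0$ consist of its first $s$ rows, so that $\delta=\det M_0$.

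On $C^\infty([0,1]^n)$, multiplication by $y_i$ has the continuous left inverse
\[
g\mapsto\int_0^1(\partial_ig)(y_1,\dots,ty_i,\dots,y_n)\dd t .
\]
Since $\delta$ is monomial, multiplication by $\delta$ therefore has a continuous linear left inverse $\Lambda$. Define
\[
U\psi=\Lambda\bigl(\operatorname{adj}(M_0)\,((T\psi)\circ\pi)_{1,\dots,s}\bigr).
\]
By Cramer's rule the entries of $U\psi_j$ are, up to sign, quotients of minors of size $s$ by $\delta$, or zero. Thus they are analytic. On $(0,1)^n$ the composed matrix has rank $s$, and the columns of $M$ span its range. Hence \eqref{eq:factor} holds for each $\psi_j$. For polynomial $\psi$, \eqref{eq:module} gives $U\psi=\sum_j(a_j\circ\pi)U\psi_j$. This shows that $U$ is admissible and that \eqref{eq:factor} holds for polynomial $\psi$. By continuity it holds for all $\psi$. Finally, $U\psi_1,\dots,U\psi_s$ are the constant unit vectors, which gives surjectivity.
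\end{proof}

\subsection{Almost sure parametrization by manifolds with corners}

\begin{prop}\label{prop:param}
Let $T\colon\cE\to C^\infty(K,\R^r)$ be admissible, let $A\subseteq K\times\R^r$ be bounded and subanalytic, and let $h$ be analytic on $\overline A$. Then there are finitely many triples $(k,\sigma,E)$, depending only on $T$, $A$, and $h$, with the following properties.
\begin{enumerate}
\item The map $\sigma\colon[0,1]^k\to\overline A$ is analytic, and $h\circ\sigma$ is monomial. The map $\cE\ni\psi\mapsto E_\psi\in C^\infty([0,1]^k,\R^s)$, where $s$ depends on the triple, is the sum of an admissible operator and a fixed analytic function.
\item For every $\psi\in\cE$, the set $A\cap\operatorname{graph}(T\psi)$ is the union of the sets $\sigma(E_\psi^{-1}(0)\cap(0,1)^k)$.
\item For every $\varphi$ as in Setting~\ref{set:random}, almost surely $0$ is a regular value of the restriction of $E_\varphi$ to each open face of $[0,1]^k$.
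\end{enumerate}
\end{prop}

\begin{proof}
For each $(\pi,M,U)$ from Lemma~\ref{lem:factor} consider the bounded subanalytic set
\[
\tilde A=\bigl\{(y,b,t,v)\in[0,1]^n\times\R^s\times(0,1]\times\R^r\colon
\norm b^2+t^2=1,\ \ tv=M(y)b,\ \ (\pi(y),v)\in A\bigr\}.
\]
Apply Lemma~\ref{lem:rect} to $\tilde A$ and the function $h(\pi(y),v)$. For each resulting map $z\mapsto(y,b,t,v)(z)$ on a cube $[0,1]^k$ put
\[
\sigma(z)=(\pi(y(z)),v(z)),\qquad E_\psi(z)=t(z)\,(U\psi)(y(z))-b(z).
\]
Then (i) holds. The two equations in the definition of $\tilde A$ persist on the closed cube. At a zero of $E_\psi$ we thus have $t\ne0$, and $v=M(y)(U\psi)(y)=(T\psi)(\pi(y))$. Conversely, a point $(\pi(y),T\psi(\pi(y)))\in A$ lifts to $\tilde A$ by taking $(b,t)$ to be the unit vector in the direction of $(U\psi(y),1)$. This proves (ii). Since $t\neq0$ at all zeros in the closed cube, the linear part of $\psi\mapsto E_\psi(z)$ is surjective at each of them. Lemma~\ref{lem:sard} gives (iii).
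\end{proof}

\subsection{Uniform bounds for the number of connected components}

\begin{prop}\label{prop:bound}
Assume Setting~\ref{set:random}. Let $K\subseteq\R^m\times\R^n$ be a box, let $T\colon\cE\to C^\infty(K,\R^r)$ be admissible, and let $A\subseteq K\times\R^r$ be bounded and subanalytic. Then almost surely there is $N\in\N$ such that for Lebesgue almost all $a\in\R^m$ the set
\begin{equation}\label{eq:fiber}
\{x\colon(a,x)\in K,\ (a,x,T\varphi(a,x))\in A\}
\end{equation}
has at most $N$ connected components.
\end{prop}

\begin{proof}
We argue by induction on $m\in\N_0$, for all $n,K,T,A$ simultaneously.

\emph{Step 1: reduction to compact sets.} Apply Proposition~\ref{prop:param} with $h=1$. For a triple $(k,\sigma,E)$ let $\hat\sigma$ consist of the first $m$ components of $\sigma$, and put
\[
G_a=(E_\varphi,\hat\sigma-a)\colon[0,1]^k\to\R^{s+m},\qquad C_a=G_a^{-1}(0),\qquad C_a^\circ=C_a\cap(0,1)^k .
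\]
The set \eqref{eq:fiber} is a finite union of continuous images of such sets $C_a^\circ$. So it suffices to bound the number of components of $C_a^\circ$ for one triple.

By Proposition~\ref{prop:param}(iii) and Sard's theorem, almost surely and for almost all $a$, zero is a regular value of $G_a$ on every open face. Near a point of $C_a$ we can then solve $G_a=0$ for $s+m$ coordinates tangent to the open face of that point. Hence the point has a neighborhood $B$ in $C_a$ such that $B\cap C_a^\circ$ is connected and dense in $B$. Since $C_a$ is compact, $C_a^\circ$ has finitely many components. Their closures are disjoint, compact, and open in $C_a$. In particular, the case $m=0$ is proved. From now on let $m\ge1$.

\emph{Step 2: reduction to non-degenerate solutions.} Let $c\in\R^k$. Each of these closures contains a point at which $\spro{c,\cdot}$ is minimal on that closure. If $F$ is the open face containing this point, we obtain a solution $(z,\lambda)\in F\times\R^{s+m}$ of the square system
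\begin{equation}\label{eq:lagrange}
G_a(z)=0,\qquad D_FG_a(z)^\top\lambda=c_F .
\end{equation}
Here $D_F$ is the derivative along $F$, and $c_F$ is the part of $c$ tangent to $F$. It therefore suffices to bound the number of solutions of \eqref{eq:lagrange} for one $c$ and each $F$.

Call $(\omega,a,c)$ bad if, for some $F$, there is a solution at which $D_FG_a$ is surjective and the Jacobian of \eqref{eq:lagrange} with respect to $(z,\lambda)$ is singular. The bad triples form a $\sigma$-compact set. For fixed $(\omega,a)$, badness means that some $c_F$ is a critical value of $(z,\lambda)\mapsto D_FG_a(z)^\top\lambda$ on the manifold
\[
\{z\in F\colon G_a(z)=0,\ D_FG_a(z)\text{ is surjective}\}\times\R^{s+m}.
\]
By the theorems of Sard and Fubini we can fix a deterministic $c$ such that $(\omega,a,c)$ is not bad for almost all $(\omega,a)$. So only non-degenerate solutions need to be counted.

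\emph{Step 3: removal of one parameter.} Fix $F$ and substitute $\lambda_i=t_i/(1-t_i^2)$ with $t_i\in(-1,1)$. Let $\Gamma$ be the set of all $(a,z,t)$ which give a non-degenerate solution of \eqref{eq:lagrange}. After clearing denominators, $\Gamma$ is described by equations and inequalities which are polynomial in $a$, in $t$, in analytic functions of $z\in\overline F$, and in the derivatives of $E_\varphi$ of order at most two. All these quantities are bounded on $\Gamma$ uniformly in $\omega$, because $a=\hat\sigma(z)$ and $\varphi(\Omega)$ is compact. Thus the slices $\Gamma_{a'}$, with $a'=(a_1,\dots,a_{m-1})$ as parameter, are of the form \eqref{eq:fiber}.

By the induction hypothesis, almost surely there is $N$ such that $\Gamma_{a'}$ has at most $N$ components for almost all $a'$. By non-degeneracy, $\Gamma_{a'}$ is a one-dimensional manifold on which $a_m$ is a local diffeomorphism. Hence $a_m$ is injective on each component. So \eqref{eq:lagrange} has at most $N$ non-degenerate solutions for almost all $a'$ and all $a_m$. This completes the induction.
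\end{proof}

\subsection{Definability of the risk function}\label{ss:omin}

\begin{theorem}\label{thm:omin}
Assume Setting~\ref{set:random}, and let $T_i$, $i\in\N$, be real-valued admissible operators on boxes $K_i$. Then almost surely the functions $T_i\varphi$, $i\in\N$, are all definable in one o-minimal structure.
\end{theorem}

\begin{proof}
Rescaling $t\mapsto t/(1+t^2)$ in each coordinate gives smooth rational surjections $\tau_i$ from Euclidean spaces onto the boxes $K_i$. It suffices to verify the hypothesis of Theorem~\ref{thm:wilkie} for the family $\mathcal F$ of the functions $(T_i\varphi)\circ\tau_i$.

In a quantifier-free formula, introduce new variables for all nested terms, eliminate negations, and replace $p>0$ by $pu^2=1$ with a new variable $u$. Express conjunctions by sums of squares and disjunctions by products. The set defined by the formula then becomes a projection of a zero set $\{x\colon P(a,x)=0\}$. Here $P$ is a polynomial with integer coefficients in $(a,x)$ and in finitely many members of $\mathcal F$ evaluated at tuples of these variables. There are countably many such expressions, so we may fix one. Consider
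\[
B(a,\delta,R)=\{x\colon\norm x\le R,\ P(a,x)^2\le\delta\}.
\]
Transform all variables, including $a,\delta,R$, by $t\mapsto t/\sqrt{1+t^2}$, and append the occurring values of the maps $\tau_i$ as further variables. The sets $B(a,\delta,R)$ are thereby mapped homeomorphically onto a family of the form \eqref{eq:fiber}. By Proposition~\ref{prop:bound}, almost surely there is $N$ such that $B(a,\delta,R)$ has at most $N$ components for almost all $(a,\delta,R)$.

Suppose that $\{x\colon P(a_0,x)=0\}$ has more than $N$ components for some $a_0$. Then it is a disjoint union of $N+1$ non-empty closed sets. Choose $R_0$ such that each of them meets $\{\norm x\le R_0\}$. Their intersections with $\{\norm x\le R_0+1\}$ have disjoint open neighborhoods $O_0,\dots,O_N$. On the rest of this ball we have $P(a_0,\cdot)^2\ge3\delta_0$ for some $\delta_0>0$. For $a$ near $a_0$, $\delta\in(\delta_0,2\delta_0)$, and $R\in(R_0,R_0+1)$, the set $B(a,\delta,R)$ lies in $\bigcup_jO_j$ and meets every $O_j$. This contradicts the choice of $N$.
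\end{proof}

\begin{cor}\label{cor:tame}
Assume Setting~\ref{set:ann}. Then items \ref{it:tame} and \ref{it:finite} of Theorem~\ref{thm:main} hold almost surely.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:omin} to $\mathsf T$ on the box on which all coefficients of $m$ lie in $[-1,1]$. Since $\mathsf T\varphi$ is linear in $m$, it is then definable on its whole domain. As $Z$ is semialgebraic, \eqref{eq:rep} gives item \ref{it:tame}.

By Lemma~\ref{lem:proj}, critical points lie in the definable set $\{\nabla_\cS\cL=0\}$. This set is a finite union of connected $C^1$-manifolds, each contained in one stratum \cite{vdD}. Hence $\cL$ takes finitely many values on it. Now apply Lemma~\ref{lem:sard} to $\cL(\theta)-\cL(\vartheta)$ on $S\times S'$, for $S,S'\in\cS$. By \eqref{eq:PT} and Lemma~\ref{lem:rep}(i), the surjectivity condition holds wherever $\cN^\theta\ne\cN^\vartheta$ in $\HH$. Thus, almost surely, critical points with equal risk have equal realization functions in $\HH$. This gives item \ref{it:finite}.
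\end{proof}

\section{Convergence rates for non-divergent GF trajectories}\label{sec:rates}

Definability alone yields neither a power law nor an exponent independent of the data. In Proposition~\ref{prop:twopoint} in Subsection~\ref{ss:loj} we obtain both from Proposition~\ref{prop:param}. The critical values move with the data, so we resolve the function $\cL(\theta)-\cL(\vartheta)$ of two parameter vectors, for which the relevant level is always zero. The final estimate for a monomial is the one used by Feehan \cite{Fee}. Subsection~\ref{ss:rates} derives the rates by the classical argument of {\L}ojasiewicz \cite{Loj}; cf.\ \cite[Section~5]{EJRW}. Subsection~\ref{ss:ex} shows that exceptional smooth data exist.

\subsection{A {\L}ojasiewicz inequality with a data-independent exponent}\label{ss:loj}

\begin{prop}\label{prop:twopoint}
Assume Setting~\ref{set:ann}. There is $\alpha\in(\frac12,1)$, depending only on the architecture, $Q$, and $w$, such that the following holds almost surely. For every $R>0$ there are $C,\delta>0$ such that
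\begin{equation}\label{eq:twopoint}
\abs{\cL(\theta)-\cL(\vartheta)}^\alpha\le C\bigl(\norm{\nabla_\cS\cL(\theta)}+\norm{\nabla_\cS\cL(\vartheta)}\bigr)
\end{equation}
whenever $\norm\theta,\norm\vartheta\le R$ and $\abs{\cL(\theta)-\cL(\vartheta)}\le\delta$.
\end{prop}

\begin{proof}
Fix $S,S'\in\cS$. For $(\theta,\vartheta)\in S\times S'$ let $u=(1+\norm{(\theta,\vartheta,m(\theta),m(\vartheta))})^{-1}$ and
\[
x(\theta,\vartheta)=\bigl(V(\theta),\,u\,m(\theta),\,V(\vartheta),\,u\,m(\vartheta),\,u\theta,\,u\vartheta,\,u\bigr).
\]
These points lie in a fixed box $K$. By \eqref{eq:rep} and linearity in $m$, there are a polynomial $P$ and an admissible operator $T$ on $K$ with
\[
u\,(\cL(\theta)-\cL(\vartheta))=(P+T\varphi)(x(\theta,\vartheta)).
\]
Apply Proposition~\ref{prop:param} to $T$, to $h(x,v)=P(x)+v$, and to the bounded semialgebraic set
\[
A=\{(x,v)\colon x=x(\theta,\vartheta)\text{ for some }(\theta,\vartheta)\in S\times S',\ \abs{h(x,v)}\le1\}.
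\]
Let $N\ge3$ bound the degrees $\abs\kappa$ of the monomials in all the functions $h\circ\sigma$, for all $S,S'$ and both cases (A) and (B). None of these objects involves $f_0$, $h_0$, or $\varepsilon$. Put $\alpha=1-1/N$.

Fix an outcome for which Proposition~\ref{prop:param}(iii) holds for all triples, and fix $R$. By Lemma~\ref{lem:rep}(ii) there is $u_0>0$ such that $u\ge u_0$ whenever $\norm\theta,\norm\vartheta\le R$. For a triple $(k,\sigma,E)$, regard the coordinate $u$ as a function on $[0,1]^k$ via $\sigma$. Where $u>0$, division by $u$ defines analytic functions $\theta$, $\vartheta$, and $D=(h\circ\sigma)/u$. On the manifold $M=E_\varphi^{-1}(0)\cap(0,1)^k$ we have
\begin{equation}\label{eq:onM}
\theta\in S,\qquad\vartheta\in S',\qquad D=\cL(\theta)-\cL(\vartheta).
\end{equation}
Every pair in $S\times S'$ whose risks differ by at most $1$ arises in this way from some triple. The set $E_\varphi^{-1}(0)\cap\{u\ge u_0\}$ is compact. So it suffices to show that near each of its points $z^*$, either $\abs D$ is bounded away from zero or \eqref{eq:twopoint} holds on $M$. We may assume that $D$ is not the zero function.

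Let $I=\{i\colon z_i^*=0\}$. Near $z^*$ the function $D$ is $\prod_{i\in I}z_i^{\kappa_i}$ times a nowhere vanishing analytic function. If these $\kappa_i$ all vanish, the first alternative holds. Otherwise we use that the derivative of $E_\varphi$ along the open face of $z^*$ is surjective. For $i\in I$ it gives a smooth vector field $W_i$ near $z^*$ which annihilates $E_\varphi$ and differs from $\partial_i$ only in directions tangent to that face. Thus $W_i$ is tangent to $M$, and $W_iz_j=\delta_{ij}$ for $j\in I$.

Let $z\in M$ be close to $z^*$. Among the indices $i\in I$ with $\kappa_i\ge1$ choose one for which $z_i$ is smallest. With positive constants independent of $z$ we get $\abs D\ge c_1z_i^N$, and hence
\[
\abs{W_iD}\ge\Bigl(\frac1{z_i}-c_2\Bigr)\abs D\ge\frac{\abs D}{2z_i}\ge c_3\abs D^{1-1/N}.
\]
On the other hand, $W_i\theta$ and $W_i\vartheta$ are bounded near $z^*$. So \eqref{eq:onM} and the chain rule give $\abs{W_iD}\le c_4(\norm{\nabla_\cS\cL(\theta)}+\norm{\nabla_\cS\cL(\vartheta)})$. This proves \eqref{eq:twopoint}.
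\end{proof}

\subsection{Convergence to critical points}\label{ss:rates}

\begin{theorem}\label{thm:rates}
Assume Setting~\ref{set:ann}. With $\alpha$ from Proposition~\ref{prop:twopoint}, items \ref{it:loj} and \ref{it:conv} of Theorem~\ref{thm:main} hold almost surely.
\end{theorem}

\begin{proof}
If $\vartheta$ is not critical, then the distance of $\cD(\theta)$ from $0$ is bounded below near $\vartheta$, and item \ref{it:loj} is clear. If $\vartheta$ is critical, Lemma~\ref{lem:proj} gives $\nabla_\cS\cL(\vartheta)=0$ and $\norm{\nabla_\cS\cL(\theta)}\le\norm g$ for all $g\in\cD(\theta)$. Then item \ref{it:loj} follows from \eqref{eq:twopoint}.

Now let $\vartheta$ be an accumulation point of $\Theta_t$ as $t\to\infty$, and take $C,\delta$ from item \ref{it:loj}. By \eqref{eq:energy}, $r(t)=\cL(\Theta_t)-\cL(\vartheta)$ decreases to $0$. If $r$ vanishes at some time, then $\Theta$ equals $\vartheta$ from that time on, and the claims are clear. Otherwise, for almost all $t$ with $\norm{\Theta_t-\vartheta}<\delta$ we have $r^\alpha\le C\norm{\Theta'}$, and thus
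\begin{equation}\label{eq:ode}
\norm{\Theta'}\le-\tfrac C{1-\alpha}(r^{1-\alpha})'
\qquad\text{and}\qquad
r'\le-C^{-2}r^{2\alpha}.
\end{equation}
Choose $t_0$ with $\norm{\Theta_{t_0}-\vartheta}+\frac C{1-\alpha}r(t_0)^{1-\alpha}<\delta$. By the first inequality in \eqref{eq:ode}, the trajectory stays in the $\delta$-ball after time $t_0$ and has finite length. It thus converges to $\vartheta$, with $\norm{\Theta_t-\vartheta}\le\frac C{1-\alpha}r(t)^{1-\alpha}$ for $t\ge t_0$. The second inequality gives $r(t)=O(t^{-1/(2\alpha-1)})$. Since $\frac1{2\alpha-1}=1+2\beta$, both rates follow. Finally, \eqref{eq:apriori} and the closedness of the graph of $\cD$ give $0\in\cD(\vartheta)$.
\end{proof}

\subsection{An exceptional smooth target function}\label{ss:ex}

\begin{example}\label{ex:bad}
Let $Q=[0,1]$ and $\dens=1$, and consider one hidden neuron. Let $\mu(q)$ and $s(q)^2$ be the mean and the variance of $x\mapsto(x-q)^+$ on $Q$. Put $h(q)=\exp(-(q-\frac12)^{-2})\sin((q-\frac12)^{-1})$ and $h(\frac12)=0$. Choose $\chi\in C_c^\infty((0,1))$ with $\chi=s\sqrt{1-h}$ near $\frac12$, and let $f=\chi''$. Then $\int_Qf=0$ and $\int_Qf(x)(x-q)^+\dd x=\chi(q)$. For $\cN^\theta(x)=c+v(ax-aq)^+$ with $a>0$ and $q$ near $\frac12$ we get
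\[
\cL(\theta)=\int_Qf^2\dd x-1+\bigl(c+va\,\mu(q)\bigr)^2+\bigl(va\,s(q)-\sqrt{1-h(q)}\bigr)^2+h(q).
\]
The two expressions in brackets, together with $q$ and $a$, are smooth local coordinates. Hence there is a convergent sequence of critical points with pairwise distinct risks. Items \ref{it:tame}, \ref{it:finite}, and \ref{it:loj} of Theorem~\ref{thm:main} all fail for this $f$.
\end{example}

\section{Convergence of realization functions along all GF trajectories}\label{sec:shallow}

We now prove Theorem~\ref{thm:shallow}. An oscillating trajectory would produce many distinct limit functions. Proposition~\ref{prop:multi} in Subsection~\ref{ss:multi}, which holds for any depth, forces suitably chosen ones to lie in an affine space of dimension at most $\fd$. Lemmas~\ref{lem:count} and \ref{lem:stationary} in Subsection~\ref{ss:limit} show that, for one hidden layer, such a space contains only boundedly many limit functions. The limit functions may be discontinuous, like the generalized responses in \cite{DJKas}.

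\subsection{Asymptotically critical sequences with a common center}\label{ss:multi}

\begin{prop}\label{prop:multi}
Assume Setting~\ref{set:ann} and let $k=\fd+1$. Almost surely the following holds. Suppose that $\zeta_n,\theta_n^0,\dots,\theta_n^k\in\R^\fd$, $c\in\R$, and $g_0,\dots,g_k\in\HH$ satisfy for each $j$, as $n\to\infty$,
\[
\cL(\theta_n^j)\to c,\qquad\cN^{\theta_n^j}\to g_j\text{ weakly in }\HH,\qquad\norm{\theta_n^j-\zeta_n}\,\norm{\nabla_\cS\cL(\theta_n^j)}\to0 .
\]
Then $g_0,\dots,g_k$ are affinely dependent.
\end{prop}

\begin{proof}
Fix $S_0,\dots,S_k\in\cS$ and $R\in\N$. For $\zeta\in\R^\fd$ and $\theta^j\in S_j$ with $\norm{Z(\theta^j)}\le R$, put $b=(1,\zeta,\theta^0-\zeta,\dots,\theta^k-\zeta)$. The points $(Z(\theta^0),\dots,Z(\theta^k),b/\norm b)$ form a bounded semialgebraic set. Apply Lemma~\ref{lem:rect} to this set and its coordinate functions.

On each resulting open cube, $\zeta$ and $\theta^j\in S_j$ are analytic functions of $y$. Each coordinate of $\theta^j-\zeta$ is a quotient of monomial functions, so
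\begin{equation}\label{eq:log}
\norm{y_i\,\partial_i(\theta^j-\zeta)}\le C\norm{\theta^j-\zeta}.
\end{equation}
By \eqref{eq:rep}, the map $D=(\cL(\theta^j)-\cL(\theta^0))_{j=1}^k$ extends smoothly to the closed cube, as the sum of an analytic function and $U\varphi$ with $U$ admissible. We fix an outcome for which the conclusion of Lemma~\ref{lem:sard} holds for all these countably many maps $D$ and all open faces.

Consider sequences as in the statement. By Lemma~\ref{lem:rep}(ii), after passing to a subsequence they correspond to points $y_n$ of one open cube, with $y_n\to y^*$. Then $D(y^*)=0$. For $\psi=\psi_1$ in case (A), and $\psi=(\psi_1,0)$ in case (B), we have
\[
U\psi(y^*)=\Bigl(-2\int_Q(g_j-g_0)\psi_1w\dd x\Bigr)_{j=1}^k .
\]
Suppose that the $g_j$ are affinely independent. Then $\psi\mapsto U\psi(y^*)$ is surjective. Hence there is a set $I$ of $k$ indices with $y_i^*\in(0,1)$ for which the matrix $(\partial_iD(y^*))_{i\in I}$ is invertible. Since $k>\fd$, there are unit vectors $\tau_n$ supported in $I$ with $\partial_{\tau_n}\zeta(y_n)=0$. By \eqref{eq:log}, $\norm{\partial_{\tau_n}\theta^j(y_n)}\le C'\norm{\theta_n^j-\zeta_n}$. The chain rule now gives $\partial_{\tau_n}D(y_n)\to0$, which contradicts invertibility.
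\end{proof}

\subsection{Limit functions of ANNs with one hidden layer}\label{ss:limit}

From now on assume Setting~\ref{set:ann} with $L=2$, let $H=\ell_1$, and let $\Theta$ be a continuous solution of \eqref{eq:GF}. With $\bar x=(x,1)$ we write
\[
N_t(x)=\cN^{\Theta_t}(x)=c(t)+\sum_{i=1}^Hv_i(t)\spro{u_i(t),\bar x}^+ .
\]
For $\nu\in\R^{d+1}$ and $g\in\HH$ define
\[
W_\nu=\bigl\{\spro{b,\bar x}\one_{\{\spro{\nu,\bar x}>0\}}\colon b\in\R^{d+1}\bigr\}\subseteq\HH,
\qquad
R_\nu(g)=\int_{Q\cap\{\spro{\nu,\bar x}>0\}}\bar x\,(g-f)\,\dens\dd x .
\]
Thus $R_\nu(g)=0$ means $g-f\perp W_\nu$. The map $R_\nu$ is weakly continuous. By the Cauchy--Schwarz inequality, $R_\nu(g)$ is continuous in the direction of $\nu\ne0$, uniformly for bounded $g$. Equation \eqref{eq:GF} says that for almost all $t$
\begin{equation}\label{eq:shallow}
u_i'=-2v_iR_{u_i}(N_t),\qquad v_i'=-2\spro{u_i,R_{u_i}(N_t)},\qquad c'=-2\spro{N_t-f,1}_\HH .
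\end{equation}
In particular, we have the well-known fact that $\norm{u_i}^2-v_i^2$ is constant in time.

We call $g\in\HH$ \emph{stationary} if it is the orthogonal projection of $f$ onto a space $\R+W_{\nu_1}+\dots+W_{\nu_h}$ with $0\le h\le H$ and unit vectors $\nu_i$.

\begin{lemma}\label{lem:count}
There is $M\in\N$ such that any $M$ distinct stationary functions include $\fd+2$ affinely independent ones.
\end{lemma}

\begin{proof}
Let $O$ be the union of those cells of $w$ on which $w$ is not the zero polynomial, and let $q$ be their number. Write $E_\nu=\{x\colon\spro{\nu,\bar x}=0\}$. Consider $g=c+\sum_i\spro{b_i,\bar x}\one_{\{\spro{\nu_i,\bar x}>0\}}$ and a unit vector $\nu$ with $E_\nu\cap O\ne\varnothing$. The \emph{jump} of $g$ at $\nu$ is $\sum_{\nu_i=\nu}b_i-\sum_{\nu_i=-\nu}b_i$. It is the difference of the affine functions representing $g$ on the two sides of $E_\nu$ near a generic point of $E_\nu\cap O$. So it depends only on $g\in\HH$, and it does so linearly.

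Let $\mathcal C$ be a set of stationary functions without $\fd+2$ affinely independent elements. Then $\mathcal C$ lies in the span of at most $\fd+1$ of its elements. Hence the set $\mathcal V$ of unit vectors at which some element of $\mathcal C$ has a non-zero jump has at most $2H(\fd+1)$ members. Let $\mathcal W$ be the following list of subspaces of $\HH$: the constants, the affine functions, the $W_\nu$ with $\nu\in\mathcal V$, and the $W_\nu$ with $E_\nu\cap O=\varnothing$. There are at most $2^q$ spaces of the last kind.

Let $g\in\mathcal C$ be the projection of $f$ onto $W=\R+\sum_iW_{\nu_i}$. If $E_\nu$ meets $O$ and $\nu\notin\mathcal V$, the terms of $g$ with $\nu_i=\pm\nu$ add up to an affine function. This function is zero unless both signs occur, and in that case $W$ contains all affine functions. Hence $g$ lies in the sum $W'$ of those members of $\mathcal W$ which are contained in $W$. It follows that $g$ is the projection of $f$ onto $W'$. Therefore $\#\mathcal C\le2^{2+2H(\fd+1)+2^q}$.
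\end{proof}

\begin{lemma}\label{lem:stationary}
If $t_n\to\infty$ and $N_{t_n}\to g$ weakly in $\HH$, then $g$ is stationary.
\end{lemma}

\begin{proof}
We begin with an observation. Given finitely many unit vectors $\nu_i$, let $Q_\delta=\{x\in Q\colon\abs{\spro{\nu_i,\bar x}}\ge\delta\text{ for all }i\}$. For every finite-dimensional $W\subseteq\HH$ and every $h\in\HH$,
\begin{equation}\label{eq:restrict}
h\one_{Q_\delta}\in W\one_{Q_\delta}\ \text{ for all }\delta>0\qquad\Longrightarrow\qquad h\in W .
\end{equation}
Indeed, multiplication by $\one_{Q_\delta}$ is injective on $W+\R h$ for small $\delta$.

All $N_t$ lie in a closed ball of $\HH$, which is a compact metric space for the weak topology. Let $J_n=[t_n,t_n+1]$. By \eqref{eq:apriori}, both $\int_{J_n}\norm{\Theta'}^2$ and the length of $\Theta$ on $J_n$ tend to zero. After passing to a subsequence, the sets $\{N_t\colon t\in J_n\}$ converge in the Hausdorff metric to a compact set $\mathcal C\ni g$.

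\emph{Step 1: $\mathcal C=\{g\}$.} We may assume for each $i$ that either $(u_i,v_i)(t_n)$ is bounded, or $\norm{u_i(t_n)}\to\infty$ and $u_i/\norm{u_i}\to\nu_i$ uniformly on $J_n$. We call neurons of the second kind large. For $h\in\HH$ let $I(h)$ be the set of large $i$ with $R_{\nu_i}(h)=0$. Choose $g_1\in\mathcal C$ for which $\#I(g_1)$ is minimal.

Suppose that $\mathcal C\ne\{g_1\}$. Choose $\eta>0$ and a closed metric ball $B$ of radius $r>0$ around $g_1$ such that $\mathcal C\not\subseteq B$, and such that $\norm{R_{\nu_i}}\ge2\eta$ on $B$ for all large $i\notin I(g_1)$. Since $t\mapsto N_t$ is continuous, for large $n$ there are $s_n,s_n'\in J_n$ such that $N_{s_n}\to g_1$, the distance of $N_{s_n'}$ from $g_1$ is $r$, and $N_t\in B$ between $s_n$ and $s_n'$. Along a subsequence, $N_{s_n'}\to g_2\in\mathcal C\cap B$ with $g_2\ne g_1$. We have $I(g_2)\subseteq I(g_1)$, so these sets are equal by minimality.

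Let $i\notin I(g_1)$ be large. For large $n$ we have $\norm{R_{u_i}(N_t)}\ge\eta$ and $\norm{u_i}^2\le2v_i^2$ between $s_n$ and $s_n'$. Hence \eqref{eq:shallow} gives there
\[
\norm{(v_iu_i)'}\le6v_i^2\norm{R_{u_i}(N_t)}\le\tfrac3{2\eta}\norm{u_i'}^2 .
\]
So the increment of $v_iu_i$ between $s_n$ and $s_n'$ tends to zero. The contributions of $c$ and of the bounded neurons to $N_{s_n'}-N_{s_n}$ tend to zero uniformly as well. On $Q_\delta$, for large $n$ and $t\in J_n$, a large neuron $i$ is active exactly where $\spro{\nu_i,\bar x}>0$. Thus \eqref{eq:restrict} yields $g_2-g_1\in W:=\sum_{i\in I(g_1)}W_{\nu_i}$. But $g_1-f$ and $g_2-f$ are both orthogonal to $W$. Hence $g_1=g_2$, a contradiction.

\emph{Step 2: $g$ is stationary.} Choose $s_n\in J_n$ with $\cG(\Theta_{s_n})\to0$. By Step 1, $N_{s_n}\to g$ weakly. Along a subsequence there is a set $I$ of neurons with the following properties at the times $s_n$. For $i\notin I$ we have $v_iu_i\to0$. For $i\in I$ the norm $\norm{v_iu_i}$ is bounded away from zero, and $u_i/\norm{u_i}$ converges to a unit vector, which we now denote by $\nu_i$.

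For $i\in I$ the conservation of $\norm{u_i}^2-v_i^2$ shows that $\abs{v_i}$ is bounded away from zero. Since the right-hand sides of \eqref{eq:shallow} tend to zero, $g-f$ is orthogonal to $W=\R+\sum_{i\in I}W_{\nu_i}$. By \eqref{eq:restrict}, $g\in W$.
\end{proof}

\subsection{Convergence without a non-divergence hypothesis}\label{ss:all}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Fix an outcome for which Theorem~\ref{thm:main} and Proposition~\ref{prop:multi} hold, and let $M$ be as in Lemma~\ref{lem:count}.

\emph{Weak convergence.} Suppose that $N_t$ does not converge weakly. Then there are $h\in\HH$, $\delta>0$, and compact intervals $J^n$ with $\min J^n\to\infty$ such that the continuous function $\chi(t)=\spro{N_t,h}_\HH$ maps each $J^n$ onto an interval of length $\delta$.

Fix $n$. We construct compact intervals $J^n=J_1\supseteq\dots\supseteq J_M$ and times $t_j\in J_j$ such that $\chi(J_j)$ has length $4^{1-j}\delta$. Given $J_j$, choose $t_j\in J_j$ at which \eqref{eq:energy} holds and
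\[
\norm{\Theta'_{t_j}}\int_{J_j}\norm{\Theta'_t}\dd t\le\int_{J_j}\norm{\Theta'_t}^2\dd t .
\]
Such a time exists by averaging with respect to the non-zero measure $\norm{\Theta_t'}\dd t$. One of the two outer quarters of $\chi(J_j)$ has distance at least $4^{-j}\delta$ from $\chi(t_j)$. Let $J_{j+1}\subseteq J_j$ be a compact interval which $\chi$ maps onto this quarter.

The values $\chi(t_1),\dots,\chi(t_M)$ are then at least $4^{-M}\delta$ apart. The time $t_M$ lies in every $J_j$, so $\zeta=\Theta_{t_M}$ satisfies
\[
\norm{\Theta_{t_j}-\zeta}\,\norm{\nabla_\cS\cL(\Theta_{t_j})}\le\int_{J^n}\norm{\Theta_t'}^2\dd t\qquad\text{for all }j .
\]
Now let $n\to\infty$. The right-hand side tends to zero, and all the risks $\cL(\Theta_{t_j})$ tend to the same limit. Along a subsequence, the functions $N_{t_j}$ converge weakly to $M$ distinct limits. These are stationary by Lemma~\ref{lem:stationary}. By Lemma~\ref{lem:count}, some $\fd+2$ of them are affinely independent, which contradicts Proposition~\ref{prop:multi}. Hence $N_t$ converges weakly to a stationary function $g$.

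\emph{Strong convergence.} By \eqref{eq:shallow}, for almost all $t$
\[
2\abs{\spro{N_t-f,N_t}_\HH}=\Bigl\lvert cc'+\sum_iv_iv_i'\Bigr\rvert\le\norm{\Theta_t}\,\norm{\Theta_t'}.
\]
By \eqref{eq:apriori} and $\int_0^\infty(1+t)^{-1}\dd t=\infty$, the right-hand side tends to zero along a sequence of such times tending to infinity. Since $\cL(\Theta_t)$ is monotone and $\spro{g-f,g}_\HH=0$, we obtain
\[
\lim_{t\to\infty}\norm{N_t-f}_\HH^2=-\spro{g-f,f}_\HH=\norm{g-f}^2_\HH .
\]
Together with weak convergence, this proves item (i).

\emph{Convergence of directions.} By item \ref{it:conv} of Theorem~\ref{thm:main} we may assume that $\norm{\Theta_t}\to\infty$. We use the following theorem of Do, Jentzen \& Kuckuck \cite[Theorem~1.1]{DJK}. If $O\subseteq\R^n$ is open, $F\in C^1(O,\R)$ is definable in an o-minimal structure, and a $C^1$-curve $y$ in $O\setminus\{0\}$ satisfies $y'=-\nabla F(y)$, then $y/\norm y$ has finite length.

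Under the assumption of item (ii), the set of degenerate neurons is eventually constant, and by \eqref{eq:shallow} so are their parameters. The remaining coordinates follow the GF of a smaller ANN without degenerate neurons. On the open set of such parameter vectors the risk is $C^1$, with gradient given by \eqref{eq:G} \cite[Proposition~2.3]{EJRW}. This risk is a restriction of $\cL$, so it is definable by item \ref{it:tame} of Theorem~\ref{thm:main}. Hence the direction of the remaining coordinates converges, and so does $\Theta_t/\norm{\Theta_t}$.
\end{proof}

\end{document}
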